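# The colored knapsack problem: an exact algorithm with a single counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Colored Knapsack Problem (CKP) asks for a most profitable packing whose items can be ordered with no two neighbors of the same color. Ciccarelli, Helber and Mühmer proved that it is solvable in pseudo-polynomial time. Their two dynamic programs take $O(bn^4)$ and $O(b^2n^3)$ time for $n$ items and capacity $b$. We give a short proof that starts from the definition of the problem and uses no earlier result. The packed items are paired off rather than counted by color, so one signed counter suffices. The resulting algorithm takes $O(bn\min\{n,b\})$ time, which implies and improves both bounds. We also give a direct proof of the same authors' results on the linear programming relaxation.

**Keywords:** Combinatorial Optimization, Knapsack Problem, Dynamic Programming, Linear Programming

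## 1. Introduction

An instance of the *Knapsack Problem* (KP) consists of items $\mathcal I=\{1,\dots,n\}$, with profits $p_i\in\mathbb Z$ and weights $w_i\in\mathbb Z_{>0}$, and a capacity $b\in\mathbb Z_{>0}$. One seeks a set $S\subseteq\mathcal I$ of largest total profit among those of total weight at most $b$.

In the *Colored Knapsack Problem* (CKP), item $i$ also carries a color $\kappa_i\in\{1,\dots,m\}$. Unused colors are omitted, so $m\le n$. An ordering of a set of items is *proper* if neighbors always differ in color, and the set $S$ must have a proper ordering. Profits may have any sign. Giving every item its own color recovers the KP, so the CKP is NP-hard.

Borges et al. [3] showed that a proper ordering exists exactly when no color outnumbers all the others together by more than one. Let $g^c_i=1$ if $\kappa_i=c$, and $g^c_i=-1$ otherwise. Their criterion leads to the formulation

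$$
(\mathrm{ILP}_{\mathrm{CKP}})\qquad \max\{\,p\cdot x \;:\; w\cdot x\le b,\quad g^c\cdot x\le 1\ \ (c=1,\dots,m),\quad x\in\{0,1\}^n\,\}.
$$

### 1.1. Motivation and related work

The CKP is the pricing problem of colored bin packing [3]. Ciccarelli, Helber and Mühmer [7] first studied it in its own right. Their main result is that it can be solved in $O(bn^4)$ time and in $O(b^2n^3)$ time, and is therefore only weakly NP-hard. Their proof rests on the counting criterion and uses a separate algorithm for each bound. The first algorithm keeps three counters: the number of packed items, the size of the largest packed color class, and the number packed in the current color. The second nests one dynamic program inside another.

Ciccarelli and Furini [6] index these recursions by profit to obtain approximation schemes, with the same counters. Boyer and Salazar-Aguilar [5] replace the size of the largest class by a *deficit*. This strengthens the dominance rules, but their labels still carry three counters, and they note that the worst case remains $O(bn^4)$.

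Our approach borrows from the majority vote algorithm of Boyer and Moore [4], which uses one counter to cancel pairs of unequal elements. The link between pairings and the absence of a majority color is folklore. What we add is a cancellation rule that generates exactly the properly orderable sets and fits inside the knapsack recursion.

### 1.2. Paper outline and contributions

Section 2 contains the new proof of the main result of [7]. It consists of one lemma and a longest-path computation. It needs one counter instead of three and one algorithm instead of two, and it does not use the counting criterion. The running time drops to $O(bn\min\{n,b\})$.

Section 3 is independent of Section 2 and covers the remaining structural results of [7]: the Linear Programming (LP) relaxation has an optimum with at most two fractional items, and it is solvable in $O(n)$ time. The ideas in that section are known. Its purpose is to replace the appeal to general multidimensional search by a complete argument. Section 4 concludes.

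## 2. An exact dynamic programming algorithm for the CKP

Throughout this section the items are numbered by nondecreasing color, which takes $O(n)$ time by bucket sort.

### 2.1. Pairing the items

A *scan* visits the items $1,\dots,n$ in turn and maintains a *pool* of packed items that are waiting for a partner. The pool starts empty. At item $i$, the scan makes one of three moves:

- **Skip.** Leave $i$ unpacked.
- **Store.** Pack $i$ and add it to the pool.
- **Match.** Pack $i$ and pair it with an item taken out of the pool. This is allowed only if the pool is nonempty and has no item of color $\kappa_i$.

A scan is *successful* if it ends with at most one item in the pool.

**Lemma 1.** *A set $S\subseteq\mathcal I$ has a proper ordering if and only if it is the set packed by some successful scan.*

*Proof.* A successful scan splits its packed set into two-colored pairs and at most one single item. Write down the single item, if there is one, and then append the pairs one at a time. Each pair has two colors, so it can be oriented to begin with a color different from the last one written. The resulting ordering is proper.

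Conversely, cut a proper ordering of $S$ into consecutive pairs, with one item left over if $|S|$ is odd. Call the item of larger color in each pair *late*, and all other items of $S$ *early*. Items of equal color can trade places in the ordering. We may therefore assume that, within each color, the late items have smaller indices than the early ones.

Now skip the items outside $S$, store the early items, and match each late item with its partner. When a late item $i$ is reached, its partner has a smaller color and so is already in the pool, while no item of color $\kappa_i$ has yet been stored. Hence every match is allowed. Only the leftover item, if any, remains in the pool at the end. ∎

### 2.2. The dynamic program

The available moves depend only on the size of the pool $P$ and on whether it contains the current color. One integer records both. After item $i$, define the *counter*

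$$
z=\begin{cases}\phantom{-}|P| & \text{if $P$ contains an item of color }\kappa_i,\\ -|P| & \text{otherwise.}\end{cases}
$$

A *state* is a triple $(i,z,q)$, where $q$ is the weight packed so far. Algorithm 1 computes the largest profit $f(i,z,q)$ with which each state can be reached. To *update* an entry with a value means to keep the larger of the two.

**Algorithm 1.** Single-counter algorithm for the CKP.

```
f ← −∞ for all states;  f(0,0,0) ← 0
for i = 1, …, n:
    for each (z,q) with v := f(i−1,z,q) > −∞:
        z' ← −|z| if i is the first item of its color, otherwise z
        update f(i, z', q) with v                              (skip)
        if q + w_i ≤ b:
            update f(i, |z'|+1, q+w_i) with v + p_i            (store)
            if z' < 0:
                update f(i, z'+1, q+w_i) with v + p_i          (match)
return max { f(n,z,q) : |z| ≤ 1, 0 ≤ q ≤ b }
```

**Proposition 1.** *An optimal CKP solution, together with a proper ordering of it, can be computed in $O(bn\min\{n,b\})$ operations. In particular, the CKP is solvable in $O(bn^4)$ and in $O(b^2n^3)$ operations.*

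*Proof.* When a new color begins, the pool has no item of that color. So, just before the move at any item $i$, the pool has $|z'|$ items, and it contains color $\kappa_i$ exactly when $z'>0$. A match is therefore allowed exactly when $z'<0$. By the definition of the counter, its value after a skip, a store or a match is $z'$, $|z'|+1$ or $z'+1$, respectively.

View the updates as arcs between states, of length $0$ for a skip and $p_i$ otherwise. The paths from $(0,0,0)$ to the states $(n,z,q)$ with $|z|\le1$ are then exactly the move sequences of the successful scans that pack weight at most $b$. The length of a path is the packed profit. Algorithm 1 computes longest paths in this acyclic graph layer by layer, so by Lemma 1 it returns the CKP optimum. Backtracking gives an optimal scan, and the proof of Lemma 1 orders its items in $O(n)$ time.

Weights are positive integers, so the pool never holds more than $\min\{n,b\}$ items. Hence there are $O(bn\min\{n,b\})$ states, each with at most three outgoing arcs. ∎

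This completes the proof of the main result.

*Remark.* Pairing also recovers the criterion of [3], which shows that Algorithm 1 solves $\mathrm{ILP}_{\mathrm{CKP}}$. For $|S|=t$, the color constraints say that no color occurs more than $\lceil t/2\rceil$ times, and a proper ordering clearly forces this. Conversely, suppose the constraints hold. List $S$ by color as $s_1,\dots,s_t$, and pair $s_j$ with $s_{j+\lceil t/2\rceil}$ for $j\le\lfloor t/2\rfloor$. Every pair is two-colored, so the first paragraph of the proof of Lemma 1 gives a proper ordering.

### 2.3. Examples

The instance in Figure 1 of [7] has $b=10$ and four items. An optimal scan is shown below.

| $i$ | $w_i$ | $p_i$ | $\kappa_i$ | move | pool | state $(i,z,q)$ | profit |
|---|---|---|---|---|---|---|---|
| 1 | 6 | 15 | 1 | store | $\{1\}$ | $(1,1,6)$ | 15 |
| 2 | 4 | 8 | 1 | skip | $\{1\}$ | $(2,1,6)$ | 15 |
| 3 | 2 | 3 | 2 | match | $\emptyset$ | $(3,0,8)$ | 18 |
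| 4 | 1 | 1 | 2 | store | $\{4\}$ | $(4,1,9)$ | 19 |

The single item $4$ and the pair $\{1,3\}$ give the proper ordering $4,1,3$.

Unlike the majority vote algorithm, a scan must be free to store an item that it could match. Suppose six items with colors $1,1,2,2,3,3$ are all to be packed. Matching whenever possible leaves both items of color $3$ in the pool. The moves store, store, match, store, match, match give the counters $1,2,-1,2,-1,0$ and succeed.

## 3. Properties of the LP relaxation

Let $\mathrm{LP}_{\mathrm{CKP}}$ be the relaxation of $\mathrm{ILP}_{\mathrm{CKP}}$ to $x\in[0,1]^n$. The reduction to two constraints below follows [7]. The pruning step is the pairing technique of Dyer [8] and Megiddo [9] (see also [10, 11]), arranged to return a primal solution directly.

We use LP duality, linear-time median selection [2], and the linear-time algorithm for the ordinary continuous knapsack problem [1], in the following form.

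> **(K)** Given a feasible program $\max\{u\cdot x: a\cdot x=\beta,\ x\in[0,1]^N\}$, one can find in $O(N)$ time an optimal solution with at most one fractional component. One also obtains a number $\theta$ such that a feasible $x$ is optimal exactly when $x_i=1$ for all $i$ with $u_i>\theta a_i$ and $x_i=0$ for all $i$ with $u_i<\theta a_i$.

For $a>0$, the number $\theta$ is the ratio $u_i/a_i$ of the split item. In general, variables with $a_i<0$ are first complemented, and those with $a_i=0$ are set according to the sign of $u_i$.

Consider a feasible program

$$
\max\{\,p\cdot x:\ w\cdot x=\beta,\ \ g\cdot x=\gamma,\ \ x\in[0,1]^N\,\},\qquad w>0. \tag{P}
$$

For the analysis, fix optimal dual multipliers $\lambda^*,\mu^*$ of the two equations, and put $r=p-\lambda^*w-\mu^*g$. By duality, every optimal solution $x^*$ maximizes $r\cdot x$ over $[0,1]^N$. In particular, $r_i>0$ forces $x_i^*=1$, and $r_i<0$ forces $x_i^*=0$.

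**Lemma 2.** *Given a number $\mu$, in $O(N)$ time one can either solve (P) or establish one of the strict inequalities $\mu^*<\mu$ and $\mu^*>\mu$. The same holds for $\lambda^*$ and a given number $\lambda$.*

*Proof.* Let $X$ be the set of maximizers of $(p-\mu g)\cdot x$ subject to $w\cdot x=\beta$ and $x\in[0,1]^N$. One call to (K) describes $X$ by fixing some variables. Two more calls minimize and maximize $g\cdot x$ over $X$.

If $\gamma$ lies in the closed interval between these two values, a convex combination of the two solutions belongs to $X$ and satisfies $g\cdot x=\gamma$. This point solves (P), because the two objectives differ by a constant on the feasible set of (P).

Otherwise, take any $x\in X$ and let $x^*$ be optimal for (P). Then $x^*\notin X$, so

$$
(p-\mu g)\cdot(x-x^*)>0,\qquad\text{while}\qquad (p-\mu^*g)\cdot(x-x^*)=r\cdot(x-x^*)\le0 .
$$

Subtracting gives $(\mu^*-\mu)(g\cdot x-\gamma)>0$, which reveals the sign of $\mu^*-\mu$. The argument did not use $w>0$, so the roles of the two equations can be exchanged. ∎

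**Lemma 3.** *Program (P) can be solved in $O(N)$ time.*

*Proof.* If $N=1$, the first equation determines $x$. Let $N\ge2$, and let $s$ be a median of the ratios $g_i/w_i$. Replace $(g,\gamma)$ by $(g-sw,\gamma-s\beta)$, which preserves the feasible set, and let $\lambda^*,\mu^*,r$ refer to the new equations. We can now form $\lfloor N/2\rfloor$ disjoint pairs $e=\{i,j\}$ with $g_i\le0\le g_j$.

If $g_i=g_j=0$, drop $j$ from $e$ and put $(\lambda_e,\mu_e)=(p_i/w_i,0)$. Otherwise $w_ig_j-w_jg_i>0$, and we let $(\lambda_e,\mu_e)$ be the solution of the two equations $p_\ell=\lambda_ew_\ell+\mu_eg_\ell$, $\ell\in e$. In both cases,

$$
r_\ell=(\lambda_e-\lambda^*)\,w_\ell+(\mu_e-\mu^*)\,g_\ell\qquad(\ell\in e). \tag{1}
$$

Apply Lemma 2 to a median of the $\lambda_e$. Unless this solves (P), we learn the nonzero sign of $\lambda_e-\lambda^*$ for at least half of the sets $e$. Apply the lemma again to a median of the $\mu_e$ over those sets. Unless this solves (P), we now know both signs for at least $\lfloor N/2\rfloor/4\ge N/12$ sets.

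Each such set contains an index with $g_\ell\le0$ and an index with $g_\ell\ge0$, possibly the same one. We can therefore choose $\ell\in e$ so that the second term of (1) is zero or has the sign of the first. Then $r_\ell$ has a known nonzero sign, which determines $x_\ell$ in every optimal solution.

Substituting these values leaves a feasible program of the form (P) with at most $11N/12$ variables. The running time thus satisfies $T(N)\le T(\lfloor 11N/12\rfloor)+O(N)$, so $T(N)=O(N)$. ∎

**Proposition 2.** *An optimal solution to $\mathrm{LP}_{\mathrm{CKP}}$ with at most two fractional components exists and can be computed in $O(n)$ operations.*

*Proof.* Make the capacity constraint an equation by adding a slack variable $x_0\in[0,1]$ with $w_0=b$ and $p_0=g_0^c=0$. Use (K) to find an optimum $\bar x$ without the color constraints. If $\bar x$ satisfies them, which can be checked in $O(n)$ time from the totals per color, we are done.

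Otherwise $g^c\cdot\bar x>1$ for some color $c$. The segment from an optimum of $\mathrm{LP}_{\mathrm{CKP}}$ to $\bar x$ contains a point with $g^c\cdot x=1$, and profit does not decrease along this segment. Moreover, $g^c+g^{c'}\le0$ componentwise for $c'\ne c$, so every $x\ge0$ with $g^c\cdot x=1$ satisfies all the color constraints. It therefore suffices to solve the feasible program (P) with $g=g^c$, $\beta=b$ and $\gamma=1$. Lemma 3 does this in $O(n)$ time.

While the solution has three fractional components, choose a nonzero vector $d$ supported on them with $w\cdot d=g^c\cdot d=0$. Small steps along both $d$ and $-d$ are feasible, so optimality gives $p\cdot d=0$. Move along $d$ until one of the three components reaches $0$ or $1$. Each step takes constant time and removes a fractional component, so there are at most $n$ steps. ∎

## 4. Conclusions

A set of items has a proper ordering exactly when it splits into two-colored pairs and at most one single item. When the items are sorted by color, one signed counter can track the construction of such a pairing. Adding this counter to the usual knapsack recursion proves that the CKP is solvable in pseudo-polynomial time, and it improves each of the two bounds of [7] by a factor of at least $n^2$.

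These are worst-case results, and we have not run computational experiments. Natural next steps are to combine the single counter with the dominance and fathoming rules of [5, 7], and with the profit scaling of [6].
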